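\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}_{\mu}}
\allowdisplaybreaks

\begin{document}
\title{Distributed Detection in Networks of Silent Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed detection in a discrete memoryless network whose nodes may relay and interact but must be almost silent: the expected input cost of each node is at most $C_n$, which grows sublinearly in the number of observations $n$. The alternative has full support and the receivers have independent noises. Bounhar, Sarkiss, and Wigger solved the case of one link, where the Stein-exponent does not depend on $C_n$ and two codewords attain it. We bound the exponent of every such network by a minimum over labelings of its nodes. The bound is exact when one choice of alarm symbols is best for all cuts, as in every network of point-to-point links. If partially-connected channels are present, exactness is proved for $C_n/\log n\to\infty$ and, when costs are constrained under both hypotheses, under a reachability condition. Both features of the single link then turn out to fail with three nodes. For a class of two-hop networks with costs constrained under the null hypothesis, the exponent jumps at a budget proportional to $\log n-\log\log n$, which we locate up to an additive constant. For two binary-input sensors on any fully-connected multiple-access channel we determine the exponent, and we show that on the noisy modulo-two adder it can be out of reach of every bounded number of codewords.
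\end{abstract}

\section{Introduction}
Several nodes observe correlated sources whose joint law depends on a hypothesis $\Hy\in\{0,1\}$, and one of them, the decision center, has to guess $\Hy$. Its false-alarm probability must stay below a level $\epsilon$. The best exponential decay rate of its miss probability is the Stein-exponent.

The study of this exponent under communication constraints began with \cite{AC,Han}. For a noiseless link of zero rate and an alternative of full support, Shalaby and Papamarcou \cite{SP} proved that the sensor need only report whether its observation is typical. Zero-rate results for interactive, cascaded, and cooperative systems with noiseless links appear in \cite{Katz,ZL,EWZ}. Noisy channels with linear resources are treated in \cite{SG,SW}.

Our starting point is the work of Bounhar, Sarkiss, and Wigger \cite{BSW}, where one sensor uses a discrete memoryless channel (DMC) with a sublinear budget $C_n$ on its \emph{expected} cost. Two mechanisms are optimal there. If some output can be produced by one input and not by another (a partially-connected DMC), a sensor with typical data sends a short all-clear signal that the noise cannot forge. Otherwise (a fully-connected DMC), it keeps silent on typical data and sends a long alarm on atypical data, as in the one-bit scheme of \cite{SG}. The alarm is affordable because it is rare. The same exponents hold under a covertness constraint \cite{SAW}; that paper also points out and addresses a gap in one converse of \cite{BSW}. Bouette and Wigger \cite{BW} consider two sensors on a multiple-access channel (MAC), under a stricter sublinear constraint that makes fully-connected channels useless.

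We ask whether the two mechanisms can be composed. Can a silent relay pass on an alarm? Can it raise an alarm because an all-clear signal failed to arrive? What should two sensors send if their alarms can cancel each other? The three questions have different answers.

Alarms can be relayed without loss. Theorem~\ref{thm:net} gives an upper bound for all networks with independent receiver noises, including networks with cycles and with transmissions by the decision center. The bound is attained in networks that we call non-cancelling, among them all networks of point-to-point links. In the presence of partially-connected channels, attainment is proved for $C_n/\log n\to\infty$ and, if costs are constrained under both hypotheses, under a reachability condition. The three exponents of \cite{BSW} correspond to the three labels that a node can carry in our formula. One of them disappears when the decision center has a partially-connected link back to the sensor. The closest network result we know is that of Ling and Scarlett \cite{LS}, who found a max-flow formula for the error exponent of sending one bit from one source over pairwise reversible links, without costs or correlated observations.

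Turning a missing all-clear signal into an alarm has a price. Theorem~\ref{thm:hop} treats two hops, the first of which behaves like a Z-channel, with costs constrained under $\Hy=0$. It gives the exponent on both sides of a sharp logarithmic threshold on $C_n$.

Alarms that can cancel must be graded. Theorem~\ref{thm:mac} gives the exponent of every fully-connected MAC with two binary inputs. Theorem~\ref{thm:xor} evaluates it for the noisy modulo-two adder and gives conditions under which no bounded number of codewords is optimal.

All our converses follow from one argument, which combines what different nodes see in different runs of the network into a single run under $\Hy=1$. The idea of splicing runs comes from distributed computing \cite{FLM}, and the step that handles the correlation of the sources is the blowing-up argument of \cite{SP}. We use no result of \cite{BSW} in the proofs.

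\textit{Notation:} Alphabets are finite and logarithms natural. The set $\T(a)$ contains the sequences whose type is within $\mu$ of the pmf $a$ in every entry and vanishes where $a$ does. We use the standard bounds of the method of types \cite{CK}. The symbol $\delta(\mu)$ denotes any quantity that is independent of $n$ and tends to $0$ with $\mu$.

\section{Networks with Expected Resource Constraints}
\subsection{Problem Setup}
The set of nodes is $\N=\{0,\ldots,L\}$, and node $0$ is the decision center. Node $i$ observes $U_i^n$. The tuples $(U_{0,t},\ldots,U_{L,t})$ are i.i.d.\ with pmf $P^{(0)}=P$ under $\Hy=0$ and $P^{(1)}=Q$ under $\Hy=1$. Marginals are written $P_i$, $Q_i$. We assume throughout that $Q$ is strictly positive. A node without data has a constant $U_i$.

In slot $t=1,\ldots,n$, node $i$ sends
\begin{equation}
X_{i,t}=f_{i,t}(U_i^n,Y_i^{t-1})\in\mathcal X_i .
\end{equation}
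Given the input vector $x\in\mathcal X=\prod_i\mathcal X_i$ of a slot, its outputs have the law $\prod_j\Gamma_j(y_j|x)$. We call $(U_j^n,Y_j^n)$ the \emph{view} of node $j$. The decision is $\hat\Hy=g(U_0^n,Y_0^n)$, with error probabilities $\alpha_n=\Pr[\hat\Hy=1|\Hy=0]$ and $\beta_n=\Pr[\hat\Hy=0|\Hy=1]$.

Each $\mathcal X_i$ contains a symbol $0$, and the cost $c_i\colon\mathcal X_i\to[0,\infty)$ vanishes exactly at $0$. For $\Hs=\{0\}$ or $\Hs=\{0,1\}$ we require
\begin{equation}\label{eq:cost}
\sum_{t=1}^n\mathbb E[c_i(X_{i,t})|\Hy=h]\le C_n,\qquad i\in\N,\ h\in\Hs,
\end{equation}
where always $C_n\to\infty$ and $C_n/n\to0$.

\begin{definition}
For $\epsilon\in[0,1)$, the Stein-exponent $\theta^\star_{\Hs}$ is the supremum of $\varliminf_n-\frac1n\log\beta_n$ over all sequences of schemes that satisfy \eqref{eq:cost} and $\varlimsup_n\alpha_n\le\epsilon$.
\end{definition}
All results below hold for every $\epsilon\in[0,1)$.

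\subsection{Results}\label{sec:res}
For $S\subseteq\N$ and pmfs $a_j$ on $\mathcal U_j$, let
\begin{equation}
E\big((a_j)_{j\in S}\big)\triangleq\min_{\pi\colon\pi_j=a_j,\ j\in S}D(\pi\|Q),
\end{equation}
and let $E_S\triangleq E((P_j)_{j\in S})$. The function $E$ is convex. It is also uniformly continuous: maximal couplings change the marginals of $\pi$ from $a_j$ to $a_j'$ while moving $\pi$ by at most $\sum_j\|a_j-a_j'\|_1$, and $D(\cdot\|Q)$ is uniformly continuous.

For $A\subseteq\N\setminus\{0\}$, let $x_A$ be the vector that agrees with $x$ on $A$ and is $0$ elsewhere. Define
\begin{equation}\label{eq:Delta}
\Delta(A)\triangleq\max_{x\in\mathcal X}\sum_{j\notin A}D\big(\Gamma_j(\cdot|0)\,\|\,\Gamma_j(\cdot|x_A)\big).
\end{equation}
The network is \emph{non-cancelling} if one vector $\hat x$ attains this maximum for all $A$.

For $i\ne j$, write $i\to j$ if $\Gamma_j(\cdot|x)\ne\Gamma_j(\cdot|x')$ for two vectors $x,x'$ that differ only in coordinate $i$. Write $i\Rightarrow j$ if these vectors can be chosen so that the two pmfs have different supports. This is the network form of partial connectivity. Node $i$ is a \emph{certifier} if $i\Rightarrow j$ for some $j$.

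\begin{definition}
A \emph{labeling} is a map $\sigma\colon\N\to\Hs\cup\{*\}$ with $\sigma_0=0$. It is \emph{admissible} if
\begin{equation}
\sigma_j\in\{\sigma_i,*\}\quad\text{whenever } i\Rightarrow j .
\end{equation}
With $A_\sigma=\{i\colon\sigma_i=*\}$ and $E_\sigma=E\big((P_j^{(\sigma_j)})_{j\notin A_\sigma}\big)$, set
\begin{equation}\label{eq:Theta}
\Theta_{\Hs}\triangleq\min_{\sigma\text{ admissible}}\big[E_\sigma+\Delta(A_\sigma)\big].
\end{equation}
\end{definition}

A labeling describes one way to miss. A node labeled $h$ sees what looks like an ordinary run under $\Hy=h$, so its budget keeps it almost silent. The nodes labeled $*$ transmit freely, and the noise hides their alarms from all the others.

\begin{theorem}\label{thm:net}
Every network satisfies $\theta^\star_{\Hs}\le\Theta_{\Hs}$. A non-cancelling network satisfies
\begin{equation}
\theta^\star_{\Hs}=\Theta_{\Hs}
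\end{equation}
in each of the following cases:
\begin{enumerate}
\item There is no certifier.
\item $C_n/\log n\to\infty$ and $\Hs=\{0\}$.
\item $C_n/\log n\to\infty$, $\Hs=\{0,1\}$, and every certifier is the end of a $\to$-path, possibly of length zero, that starts at a node $k$ with $P_k\ne Q_k$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Appendices~\ref{app:lem} and~\ref{app:conv} prove the upper bound. The following scheme is analyzed in Appendix~\ref{app:ach}. Fix a small $\mu>0$, a large integer $B$, and $m=\lceil c\log n\rceil$ with $c$ a large constant. Node $i$ keeps a list $K_i\subseteq\Hs$ of the hypotheses it still finds plausible.

\noindent\underline{Initialization:} Let $K_i=\{h\in\Hs\colon U_i^n\in\T(P_i^{(h)})\}$. In Case 3, a guess of $\Hy$ is also passed to each certifier along its path, as follows. The first node $k$ guesses $0$ exactly when $U_k^n\in\T(P_k)$. Each hop $i\to j$ takes $m$ slots, during which the input is $x$ or $x'$ according to the guess of $i$, and $j$ decodes by maximum likelihood. The other nodes can cooperate because $x$ and $x'$ agree outside coordinate $i$. The certifier deletes from its list the hypothesis that was not guessed. Thus, in all cases, certifiers have $|K_i|\le1$.

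There follow $B$ rounds, each made of handshakes and a listening period. Changes to lists take effect at the end of a round.

\noindent\underline{Handshakes:} For each pair $i\Rightarrow j$, fix $x^+,x^-$ that differ only in coordinate $i$ and an output $y^*$ with $\Gamma_j(y^*|x^+)>0=\Gamma_j(y^*|x^-)$. For each $h\in\Hs$, the input is held for $m$ slots at $x^+$ if $h\in K_i$, and at $x^-$ otherwise. Node $j$ deletes $h$ unless it sees $y^*$.

\noindent\underline{Listening:} For $n'=n/B-O(\log n)$ slots, node $i$ sends $\hat x_i$ if $K_i=\emptyset$, and $0$ otherwise. Node $j$ empties its list unless its $n'$ outputs lie in $\T(\Gamma_j(\cdot|0))$.

\noindent\underline{Decision Center:} It declares $\hat\Hy=0$ exactly when $0\in K_0$ after the last round.
\end{IEEEproof}

In a \emph{network of links}, the nodes are joined by independent DMCs $\Gamma_e$. The input of a node is the tuple of inputs to its outgoing links, and their costs add. Such a network is non-cancelling, since each link can use a maximizer in
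\begin{equation}
\kappa(\Gamma_e)\triangleq\max_xD\big(\Gamma_e(\cdot|0)\|\Gamma_e(\cdot|x)\big).
\end{equation}
Moreover, $i\Rightarrow j$ holds exactly when a partially-connected link leads from $i$ to $j$. Some networks with interference are also non-cancelling. For example, if inputs are binary and each node hears the OR of its neighbors' inputs through a DMC, one can take $\hat x=(1,\ldots,1)$.

\begin{corollary}[Min-cut formula]\label{cor:cut}
In a network of links with $C_n/\log n\to\infty$,
\begin{equation}
\theta^\star_{\{0\}}=\min_S\Big[E_S+\sum_{e\text{ from }S^c\text{ to }S}\kappa(\Gamma_e)\Big],
\end{equation}
where $S\ni0$ ranges over the sets that no partially-connected link enters.
\end{corollary}

If $Q$ is a product pmf, then $E_S=\sum_{j\in S}D(P_j\|Q_j)$. The exponent is then the maximum flow into node $0$ when each node $j\in\N$ supplies at most $D(P_j\|Q_j)$, fully-connected links have capacity $\kappa(\Gamma_e)$, and partially-connected links have infinite capacity.

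For one sensor with a fully-connected link $\Gamma$ to the decision center, the labels $\sigma_1=0,*,1$ give the three exponents of \cite{BSW}:
\[
E_1=E_{\{0,1\}},\quad E_2=E_{\{0\}}+\kappa(\Gamma),\quad E_3=E(P_0,Q_1).
\]

\begin{corollary}[A return link]
In this setting let $P_1\ne Q_1$ and $\kappa(\Gamma)>0$, and add a link from the decision center to the sensor. If the new link is fully-connected, then $\theta^\star_{\{0,1\}}=\min\{E_1,E_2,E_3\}$, as without it. If it is partially-connected and $C_n/\log n\to\infty$, then $\theta^\star_{\{0,1\}}=\min\{E_1,E_2\}$.
\end{corollary}
\begin{IEEEproof}
Apply Cases 1 and 3 of Theorem~\ref{thm:net}. The relation $0\Rightarrow1$ excludes the label $\sigma_1=1$.
\end{IEEEproof}

When the decision center has no data, $E_3=0$. A partially-connected return link, used for $O(\log n)$ slots in an ordinary run, then raises the exponent from $0$ to $\min\{D(P_1\|Q_1),\kappa(\Gamma)\}$.

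\section{Two Hops with a Logarithmic Budget}
The condition on $C_n$ in Corollary~\ref{cor:cut} cannot be dropped. Consider a network with just two links: $\Gamma$ from a sensor (node $2$) to a relay (node $1$), and $\Gamma'$ from the relay to the decision center. Let $\Gamma'$ be fully-connected, and let $\Gamma$ be partially-connected with $\kappa(\Gamma)<\infty$. Write $\mathcal O$ for the support of $\Gamma(\cdot|0)$. Every $\Gamma(\cdot|x)$ is then positive on $\mathcal O$, and at least one has a larger support. Hence
\begin{equation}\label{eq:zeta}
\zeta\triangleq\max_{x\ne0}\frac{-\log\Gamma(\mathcal O|x)}{c_2(x)}\in(0,\infty).
\end{equation}

\begin{theorem}\label{thm:hop}
For this network let $\omega_n=\zeta C_n-\log n+\log\log n$.
\begin{enumerate}
\item If $\omega_n\to+\infty$, then
\begin{equation}\label{eq:high}
\theta^\star_{\{0\}}=\min\big\{E_{\N},\ E_{\{0\}}+\kappa(\Gamma')\big\}.
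\end{equation}
\item If $\omega_n\to-\infty$, then
\begin{equation}\label{eq:low}
\theta^\star_{\{0\}}=\min\big\{E_{\N},\ E_{\{0\}}+\kappa(\Gamma'),\ E_{\{0,1\}}+\kappa(\Gamma)\big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:hop}.
\end{IEEEproof}

Below the threshold, the all-clear signal is lost so often that the relay cannot afford to answer each loss with an alarm. The first hop then enters the formula as if it were fully-connected.

\begin{example}
Let $\Gamma$ be the Z-channel with $\Gamma(1|0)=0$, $\Gamma(1|1)=p\in(0,1)$, and $c_2(1)=1$. Then $\zeta=\kappa(\Gamma)=-\log(1-p)$. Suppose that only the sensor has data and that $\zeta<\min\{D(P_2\|Q_2),\kappa(\Gamma')\}$. The exponent jumps from $\zeta$ to this minimum at $C_n=(\log n-\log\log n)/\zeta+O(1)$. The ratio of the two values is unbounded as $p\to0$.
\end{example}

\section{Two Sensors on a Shared Channel}
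We now allow alarms to cancel. Sensors $1$ and $2$ have inputs in $\{0,1\}$ and receive nothing. The decision center sends nothing and observes the output of a MAC with $\Gamma(y|x_1,x_2)>0$ for all arguments. Define
\begin{equation}\label{eq:M}
M(s_1,s_2)\triangleq\max\ \mathbb E\big[D\big(\Gamma(\cdot|0,0)\|\Gamma(\cdot|X_1,X_2)\big)\big],
\end{equation}
where the maximum is over all joint laws with $\Pr[X_i=1]=s_i$. In this section $E(a,b)$ abbreviates $E(P_0,a,b)$, for pmfs $a$ on $\mathcal U_1$ and $b$ on $\mathcal U_2$.

\begin{theorem}\label{thm:mac}
For every such MAC and both choices of $\Hs$,
\begin{equation}\label{eq:mac}
\theta^\star_{\Hs}=\max_{w_1,w_2}\ \inf_{a,b}\ \big[E(a,b)+M(w_1(a),w_2(b))\big].
\end{equation}
Here $w_i$ ranges over the functions from pmfs on $\mathcal U_i$ to $[0,1]$ with $w_i(P_i^{(h)})=0$ for all $h\in\Hs$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mac}. A sensor that observes an atypical sequence of type $a$ sends $1$ in a fraction $w_i(a)$ of the slots.
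\end{IEEEproof}

The maximization can be carried out for the adder $Y=X_1\oplus X_2\oplus Z$, where $Z$ is Bernoulli($p$) with $0<p<1/2$. Let $d=(1-2p)\log\frac{1-p}{p}$ and, for $r\ge0$,
\begin{equation}\label{eq:Lambda}
\Lambda_r\triangleq\min\Big[\sum_{k=0}^rE(a_k,b_k)+\sum_{k=1}^rE(a_k,b_{k-1})\Big].
\end{equation}
The minimum is over pmfs $a_0,\ldots,a_r$ and $b_0,\ldots,b_r$ with $a_0=P_1$ and $b_r=P_2$.

\begin{theorem}\label{thm:xor}
For the noisy modulo-two adder,
\begin{equation}\label{eq:xor}
\theta^\star_{\{0\}}=\inf_{r\ge0}\frac{\Lambda_r+2rd}{2r+1}.
\end{equation}
Suppose in addition that $U_0$ is constant, that $(Q(u_1,u_2))$ is an invertible square matrix, and that $\theta^\star_{\{0\}}$ is smaller than the bound $\Theta_{\{0\}}=\min\{E(P_1,P_2),d\}$. Then for every integer $K$ there is a $\theta_K<\theta^\star_{\{0\}}$ such that schemes in which one of the sensors uses at most $K$ codewords have exponent at most $\theta_K$.
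\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:xor}.
\end{IEEEproof}

\begin{example}
Let $U_0$ be constant. Under $Q$, let $U_1,U_2$ be uniform bits that differ with probability $1/4$. Under $P$, let $(U_1,U_2)=(0,1)$. Take $p=0.1$. Then $E(P_1,P_2)=\log8\approx2.079$ and $d=0.8\log9\approx1.758$. Uniform $a_1$ and $b_0$ give $\Lambda_1\le\log(16/3)$, so $\theta^\star_{\{0\}}\le(\Lambda_1+2d)/3<1.731$. All assumptions of Theorem~\ref{thm:xor} therefore hold. By continuity they also hold for all nearby $P$, $Q$, and $p$.
\end{example}

\section{Summary}
Under the conditions of Theorem~\ref{thm:net}, the Stein-exponent of a non-cancelling network of silent nodes is a minimum over labelings, and local typicality tests attain it. Three nodes already show two effects that a single link does not: the exponent can depend on the sublinear budget, and a sensor can need an unbounded number of codewords. We have not determined the exponent for general networks with cancellation, for general networks with certifiers and $C_n=O(\log n)$, or for $\Hs=\{0,1\}$ without the reachability condition.

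\appendices
\section{Two Lemmas for the Converse Proofs}\label{app:lem}
Fix a sequence of schemes. A \emph{run} is a tuple $(u^n,y^n)$ of views of all nodes, and it determines the inputs $x^n$. For $z\in\mathcal X^n$ let $\Gamma_j^n(\cdot|z)=\prod_t\Gamma_j(\cdot|z_t)$. Call $z$ \emph{sparse} if $z_t\ne0$ in only $o(n)$ slots.

We use two concentration bounds \cite{McD}. If a function of $n$ independent variables changes by at most $1$ when one variable changes, then each one-sided deviation of size $s$ from its mean has probability at most $e^{-2s^2/n}$ (McDiarmid). A sum of $n$ uniformly bounded martingale differences exceeds $n\eta$ with probability $e^{-\Omega(n)}$ for each $\eta>0$ (Azuma--Hoeffding).

\begin{lemma}\label{lem:splice}
Fix $S\ni0$, pmfs $(a_j)_{j\in S}$, and $\rho<\infty$. Suppose that for every large $n$ and every $j\in S$ there are a sequence $z^{(j)}\in\mathcal X^n$ and a set $F_j$ of views of node $j$ such that:
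\begin{enumerate}
\item[(i)] $F_j$ has probability $e^{-o(n)}$ under $a_j^{\otimes n}\times\Gamma_j^n(\cdot|z^{(j)})$;
\item[(ii)] $g=0$ on $F_0$;
\item[(iii)] uniformly over the set $G$ of runs in which each $j\in S$ has its view in $F_j$,
\[
\sum_{t=1}^n\sum_{j\in S}D\big(\Gamma_j(\cdot|z_t^{(j)})\|\Gamma_j(\cdot|x_t)\big)\le n\rho+o(n).
\]
\end{enumerate}
Then $\varlimsup_n-\frac1n\log\beta_n\le E((a_j)_{j\in S})+\rho$. The lemma also holds along any subsequence of blocklengths.
\end{lemma}

\begin{IEEEproof}
Let $\pi$ have marginals $a_j$ for $j\in S$. It suffices to prove the bound $D(\pi\|Q)+\rho$ when the support of $\pi$ is the product of the supports of its marginals. Indeed, $(1-\eta)\pi+\eta\prod_i\pi_i$ has this property and the same marginals, and it tends to $\pi$ as $\eta\to0$.

\noindent\underline{Product sets:} Let $B_j\subseteq(\operatorname{supp}a_j)^n$ satisfy $a_j^{\otimes n}(B_j)\ge\tau$ for $j\in S$, where $\tau=e^{-o(n)}$. Let $R=\{u^n\colon u_j^n\in B_j,\ j\in S\}$. By McDiarmid's inequality, the Hamming distance from $U_j^n\sim a_j^{\otimes n}$ to $B_j$ has mean at most $\sqrt{(n/2)\log(1/\tau)}$. It exceeds its mean by $\sqrt{(n/2)\log(2|S|)}$ with probability at most $1/(2|S|)$. So there is an $s=o(n)$ such that, with $\pi^{\otimes n}$-probability at least $1/2$, changing at most $s$ time indices moves $U^n$ to a point of $R$. That point lies in the support of $\pi^{\otimes n}$, since the support is a product set.

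Let $\pi_{\min}$ be the least positive value of $\pi$. The sequences within $s$ changes of a point $u^n$ of the support have total probability at most $\binom ns\pi_{\min}^{-s}\pi^{\otimes n}(u^n)$. Hence
\begin{equation}\label{eq:rect}
\pi^{\otimes n}(R)\ge\frac{\pi_{\min}^s}{2\binom ns}=e^{-o(n)},
\end{equation}
uniformly in the sets $B_j$.

\noindent\underline{An auxiliary law:} Define a law $\nu$ on runs. Draw $U^n$ from $\pi^{\otimes n}$ and run the given scheme, except that for $j\in S$ the output $Y_{j,t}$ is drawn from $\Gamma_j(\cdot|z_t^{(j)})$ whatever the input is. Under $\nu$, the sequences $U^n$ and $Y_j^n$, $j\in S$, are mutually independent.

Let $2\tau=e^{-o(n)}$ be a common lower bound in (i). With probability at least $\tau$, the section $\{u_j^n\colon(u_j^n,Y_j^n)\in F_j\}$ has $a_j^{\otimes n}$-probability at least $\tau$. With probability at least $\tau^{|S|}$ this happens for all $j\in S$. Applying \eqref{eq:rect} to the sections gives $\nu(G)\ge e^{-o(n)}$.

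\noindent\underline{Change of measure:} The log-likelihood ratio of $\nu$ to the true law of the run under $\Hy=1$ is
\begin{equation}\label{eq:llr}
\sum_t\log\frac{\pi(U_t)}{Q(U_t)}+\sum_t\sum_{j\in S}\log\frac{\Gamma_j(Y_{j,t}|z_t^{(j)})}{\Gamma_j(Y_{j,t}|X_t)} .
\end{equation}
Given $(U^n,Y^{t-1})$, the $(t,j)$ term has as its $\nu$-mean the corresponding divergence in (iii). Subtract this mean when it is finite, and replace the term by $0$ otherwise. The sums over $j$ then form uniformly bounded martingale differences, because the alphabets are finite. On $G$ all the means are finite.

Fix $\eta>0$ and apply the Azuma--Hoeffding bound to both centered sums. By (iii), outside an event of $\nu$-probability $e^{-\Omega(n)}$, the ratio \eqref{eq:llr} is at most $n(D(\pi\|Q)+\rho+\eta)$ on $G$. By (ii),
\[
\beta_n\ge e^{-n(D(\pi\|Q)+\rho+\eta)}\big(\nu(G)-e^{-\Omega(n)}\big).
\]
Let $n\to\infty$ and then $\eta\to0$.
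\end{IEEEproof}

The second lemma supplies the sets $F_j$.

\begin{lemma}\label{lem:views}
Assume \eqref{eq:cost} and let $h\in\Hs$. Let $\mathcal E$ be a set of views of one node $k$ whose probability $p_n$ under $\Hy=h$ satisfies $np_n/C_n\to\infty$. Then there are a sparse $z\in\mathcal X^n$ and sets of views $F_j$, $j\in\N$, such that $F_k\subseteq\mathcal E$, node $j$ sends $z_{j,1},\ldots,z_{j,n}$ on every view in $F_j$, and
\begin{equation}\label{eq:views}
\big((P_j^{(h)})^{\otimes n}\times\Gamma_j^n(\cdot|z)\big)(F_j)\ge e^{-o(n)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $c_{\min}$ be the least positive cost. By Markov's inequality, the number of slots with $X_t\ne0$ exceeds
\[
\frac{2(L+1)C_n}{c_{\min}\,p_n}=o(n)
\]
with probability at most $p_n/2$ under $\Hy=h$. Only $e^{o(n)}$ input sequences stay within this limit, and $p_n\ge1/n$ for large $n$. So for one of them, $z$, the event that $X^n=z$ and that $\mathcal E$ occurs has probability $e^{-o(n)}$.

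Let $F_j$ be the set of views on which node $j$ sends its part of $z$, intersected with $\mathcal E$ if $j=k$. The probability just found equals
\[
\sum_{u^n,y^n}(P^{(h)})^{\otimes n}(u^n)\prod_{i\in\N}\Gamma_i^n(y_i^n|z)\,\mathbf 1\{(u_i^n,y_i^n)\in F_i\}.
\]
Dropping all indicators except the $j$-th gives \eqref{eq:views}.
\end{IEEEproof}

For $h=0$, let $\mathcal E$ be the set of views of node $0$ with $g=0$. Its probability is at least $1-\epsilon-o(1)$. For $h=1$, if $1\in\Hs$, let $\mathcal E$ be the set of all views of node $0$. We write $z^h$ and $F_j^h$ for the sequence and the sets that Lemma~\ref{lem:views} gives in these two cases.

\section{Converse Proof of Theorem~\ref{thm:net}}\label{app:conv}
Let $\sigma$ be admissible. Apply Lemma~\ref{lem:splice} with $S=\N\setminus A_\sigma$ and
\[
a_j=P_j^{(\sigma_j)},\qquad z^{(j)}=z^{\sigma_j},\qquad F_j=F_j^{\sigma_j}.
\]
Conditions (i) and (ii) hold by construction. In a run in $G$, each node $i\in S$ sends its part of $z^{\sigma_i}$.

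Fix $j\in S$. If $i\Rightarrow j$, admissibility gives $\sigma_i=\sigma_j$. So $x_t$ and $z_t^{\sigma_j}$ agree in coordinate $j$ and in every coordinate $i$ with $i\Rightarrow j$. Changing the remaining coordinates one at a time does not change the support of $\Gamma_j$. Hence all divergences in (iii) are finite, and they are bounded by a constant of the network.

In all but $o(n)$ slots, $z_t^h=0$ for every $h\in\Hs$. In such a slot $x_t$ vanishes outside $A_\sigma$, so the sum over $j\in S$ is at most $\Delta(A_\sigma)$, which is finite by the same support argument. Thus (iii) holds with $\rho=\Delta(A_\sigma)$, and $\theta^\star_{\Hs}\le E_\sigma+\Delta(A_\sigma)$.

\section{Achievability Proof of Theorem~\ref{thm:net}}\label{app:ach}
Consider the scheme of Section~\ref{sec:res}. In Case 3, take $\mu$ so small that $\T(P_k)$ and $\T(Q_k)$ are disjoint whenever $P_k\ne Q_k$.

\noindent\underline{Analysis of the cost and of $\alpha_n$:} Suppose $\Hy=h\in\Hs$. For $c$ large enough, each hop of a guess is decoded wrongly with probability at most $n^{-2}$, and each handshake with input $x^+$ fails with probability at most $n^{-2}$. The sources are atypical with probability $e^{-\Omega(n)}$. While all lists contain $h$, all nodes send $0$ during listening, so each listening test fails with probability $e^{-\Omega(n)}$.

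The number of these events does not grow with $n$. Hence, with probability $1-O(n^{-2})$, all lists contain $h$ to the end. It follows that $\alpha_n\to0$ and that the expected cost is $O(\log n)$. In Case 1 there are no guesses or handshakes, and the expected cost tends to $0$. In all cases \eqref{eq:cost} holds for large $n$.

\noindent\underline{Analysis of $\beta_n$:} Fix a joint type $\pi$ of the sources and a history of all lists that ends with $0\in K_0$, such that the pair has positive probability. There are polynomially many pairs. Call a round \emph{steady} if no list changes in it. Lists only shrink, so at least $B-2(L+1)$ rounds are steady.

For a steady round, let $\sigma_i=*$ if $K_i=\emptyset$ and $\sigma_i=\min K_i$ otherwise. Then $\sigma_0=0$. If $i\Rightarrow j$, then $K_j\subseteq K_i$, since a handshake would delete any $h\in K_j\setminus K_i$. As $|K_i|\le1$, either $K_j=\emptyset$ or $K_j=K_i$. So $\sigma$ is admissible.

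Each node $j\notin A_\sigma$ has $U_j^n\in\T(P_j^{(\sigma_j)})$, so by continuity of $E$,
\begin{equation}\label{eq:src}
D(\pi\|Q)\ge E_\sigma-\delta(\mu).
\end{equation}
The input during the listening period is $\hat x_{A_\sigma}$, and every $j\notin A_\sigma$ passes its test. The outputs are independent across nodes and slots, and $\hat x$ attains \eqref{eq:Delta}. So, given the past, this has probability at most
\begin{equation}\label{eq:chn}
\exp\big(-n'(\Delta(A_\sigma)-\delta(\mu))+O(\log n)\big).
\end{equation}

The type $\pi$ has probability at most $e^{-nD(\pi\|Q)}$ under $\Hy=1$. Assign a share $1/B$ of this exponent to each steady round, and multiply the bounds \eqref{eq:chn} over these rounds. By \eqref{eq:src}, each steady round contributes at least $(\Theta_{\Hs}-\delta(\mu))/B$ to the exponent of the pair. Summing over all pairs,
\[
\varliminf_{n\to\infty}-\frac1n\log\beta_n\ge\Big(1-\frac{2(L+1)}B\Big)\Theta_{\Hs}-\delta(\mu).
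\]
Let $B\to\infty$ and $\mu\to0$.

\begin{remark}\label{rem:nohs}
Suppose that all $\Delta(A)$ are finite in a non-cancelling network, and omit the guesses and handshakes. The expected cost then tends to $0$. The analysis is unchanged except that $\sigma$ need not be admissible. So the minimum in \eqref{eq:Theta} over \emph{all} labelings is achievable for every $C_n\to\infty$.
\end{remark}

\section{Proof of Theorem~\ref{thm:hop}}\label{app:hop}
Let $\lambda_n=C_ne^{\zeta C_n}/n$. This quantity increases with $C_n$, and it tends to $e^{\omega}/\zeta$ if $\omega_n$ equals a constant $\omega$. So $\lambda_n\to\infty$ in Part 1 and $\lambda_n\to0$ in Part 2.

\subsection{Proof of Equation \eqref{eq:high}}
The converse is Theorem~\ref{thm:net} for the admissible labelings $(0,0,0)$ and $(0,*,*)$, and it holds for every budget. For achievability, let $x^+$ attain \eqref{eq:zeta} and let $m=\lfloor C_n/c_2(x^+)\rfloor$.

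\noindent\underline{Sensor:} If $U_2^n\in\T(P_2)$, it sends $x^+$ in the first $m$ slots. All its other inputs are $0$.

\noindent\underline{Relay:} It is silent in the first $m$ slots. It remains silent if $U_1^n\in\T(P_1)$ and it has seen an output outside $\mathcal O$. Otherwise it sends a symbol attaining $\kappa(\Gamma')$ in all remaining slots.

\noindent\underline{Decision Center:} It declares $\hat\Hy=0$ exactly when $U_0^n\in\T(P_0)$ and its last $n-m$ outputs lie in $\T(\Gamma'(\cdot|0))$.

The sensor always meets its budget. Under $\Hy=0$ the relay transmits with probability at most
\[
\Gamma(\mathcal O|x^+)^m+e^{-\Omega(n)}=O(e^{-\zeta C_n}).
\]
So $\alpha_n\to0$, and the relay's expected cost is $O(C_n/\lambda_n)$, which is below $C_n$ for large $n$.

A miss with a silent relay requires all three observations to be typical, which has exponent at least $E_{\N}-\delta(\mu)$. A miss with a transmitting relay has exponent at least $E_{\{0\}}+\kappa(\Gamma')-\delta(\mu)$, since $m=o(n)$. Let $\mu\to0$.

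\subsection{Proof of Equation \eqref{eq:low}}
Achievability follows from Remark~\ref{rem:nohs}. The four labelings give the three terms of \eqref{eq:low} and the term $E_{\{0,2\}}+\kappa(\Gamma')$, which is no smaller than the second. It remains to prove the upper bound $E_{\{0,1\}}+\kappa(\Gamma)$.

Let $\mathcal E$ be the set of relay views with $y_1^n\in\mathcal O^n$. The sensor's inputs depend only on $U_2^n$. By \eqref{eq:zeta} and Jensen's inequality, the probability of $\mathcal E$ under $\Hy=0$ is
\[
p_n=\mathbb E\prod_t\Gamma(\mathcal O|X_{2,t})\ge\mathbb E\,e^{-\zeta\sum_tc_2(X_{2,t})}\ge e^{-\zeta C_n}.
\]
Thus $np_n/C_n\ge1/\lambda_n\to\infty$, and Lemma~\ref{lem:views} gives a sparse $z$ and a set $F_1\subseteq\mathcal E$. Since $z$ is sparse and $\Gamma(\cdot|0)$ is positive on $\mathcal O$,
\[
\prod_t\Gamma(y_t|0)\ge e^{-o(n)}\prod_t\Gamma(y_t|z_{2,t}),\qquad y^n\in\mathcal O^n.
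\]
So $F_1$ satisfies Condition (i) of Lemma~\ref{lem:splice} with $a_1=P_1$ and with the all-zero sequence as $z^{(1)}$.

Apply that lemma with $S=\{0,1\}$, $a_0=P_0$, $z^{(0)}=z^0$, and $F_0=F_0^0$. In (iii), the relay's terms sum to at most $n\kappa(\Gamma)$. The decision center's terms are $D(\Gamma'(\cdot|z^0_{1,t})\|\Gamma'(\cdot|z_{1,t}))$. They are bounded because $\Gamma'$ is fully-connected, and all but $o(n)$ of them vanish. So $\rho=\kappa(\Gamma)$ is permitted, which proves the bound.

\section{Proof of Theorem~\ref{thm:mac}}\label{app:mac}
Give the set of allowed pairs $w=(w_1,w_2)$ the topology of pointwise convergence. It is compact by Tychonoff's theorem. Let $J(w)$ be the infimum in \eqref{eq:mac}, and let $d_{x_1x_2}=D(\Gamma(\cdot|0,0)\|\Gamma(\cdot|x_1,x_2))$. The expectation in \eqref{eq:M} equals
\[
s_1d_{10}+s_2d_{01}+(d_{11}-d_{10}-d_{01})\Pr[X_1=X_2=1].
\]
It is largest at the overlap $\min\{s_1,s_2\}$ if $d_{11}\ge d_{10}+d_{01}$, and at the overlap $\max\{0,s_1+s_2-1\}$ otherwise. So $M$ is continuous. Therefore $J$ is upper semicontinuous and attains its maximum on every nonempty closed set.

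\subsection{Achievability}
Fix $w$, a small $\mu>0$, and a large integer $B$.

\noindent\underline{Sensors:} Sensor $i$ sets $\bar a_i=P_i^{(h)}$ if $U_i^n\in\T(P_i^{(h)})$ for some $h\in\Hs$. Otherwise $\bar a_i$ is the type of $U_i^n$. It sends $\lfloor nw_i(\bar a_i)\rfloor$ ones. Sensor $1$ puts them at the start of the block. Sensor $2$ puts them at the start if $d_{11}\ge d_{10}+d_{01}$, and at the end otherwise.

\noindent\underline{Decision Center:} It cuts its outputs into $B$ pieces of length $\lfloor n/B\rfloor$. It declares $\hat\Hy=0$ exactly when $U_0^n\in\T(P_0)$ and every piece lies in $\T(\Gamma(\cdot|0,0))$.

Under $\Hy=h\in\Hs$, a one is sent with probability $e^{-\Omega(n)}$. So \eqref{eq:cost} holds for large $n$, and $\alpha_n\to0$.

A joint type $\pi$ that can lead to $\hat\Hy=0$ satisfies $D(\pi\|Q)\ge E(\bar a_1,\bar a_2)-\delta(\mu)$. It determines the inputs, and by the choice of overlap,
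\[
\sum_td_{x_{1,t}x_{2,t}}\ge nM(w_1(\bar a_1),w_2(\bar a_2))-O(1).
\]
The input pair is constant on all but at most two pieces. So the probability that all pieces pass has exponent at least $M(w_1(\bar a_1),w_2(\bar a_2))-O(1/B)-\delta(\mu)$. Sum over types and let $B\to\infty$ and $\mu\to0$. This gives $\theta^\star_{\Hs}\ge J(w)$.

\subsection{Converse}
For each $n$, each sensor $i$, and each pmf $a$ on $\mathcal U_i$, we choose a set $F_{i,a}\subseteq\mathcal U_i^n$ of $a^{\otimes n}$-probability $e^{-o(n)}$ on which the codeword has a constant number $nw_{i,n}(a)$ of ones. If $a=P_i^{(h)}$ for some $h\in\Hs$, take $F_i^h$, so that $w_{i,n}(a)\to0$. Otherwise take the most probable of the $n+1$ weight classes.

By compactness of the space of all $[0,1]$-valued pairs, the sequence $(w_{1,n},w_{2,n})$ has a cluster point $w$, and $w$ is an allowed pair. Fix $(a,b)$ and a subsequence along which $w_{1,n}(a)\to w_1(a)$ and $w_{2,n}(b)\to w_2(b)$. Apply Lemma~\ref{lem:splice} along it with $S=\N$, marginals $(P_0,a,b)$, sets $F_0^0,F_{1,a},F_{2,b}$, and all $z^{(j)}=z^0$. Only node $0$ contributes to (iii). As $z^0$ is sparse and $\Gamma$ is positive, its contribution is at most
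\[
\sum_td_{x_{1,t}x_{2,t}}+o(n)\le nM(w_1(a),w_2(b))+o(n).
\]
Since $(a,b)$ was arbitrary,
\begin{equation}\label{eq:J}
\varliminf_{n\to\infty}-\frac1n\log\beta_n\le J(w).
\end{equation}

\section{Proof of Theorem~\ref{thm:xor}}\label{app:xor}
\subsection{Proof of Equation \eqref{eq:xor}}
For the adder, $M(s_1,s_2)=d\,(1-|s_1+s_2-1|)$. Put $\phi=w_1$ and $\psi=1-w_2$, so that $\phi(P_1)=0$ and $\psi(P_2)=1$. Then $J(w)\ge\theta$ holds exactly when
\begin{equation}\label{eq:lip}
|\phi(a)-\psi(b)|\le\ell(a,b)\triangleq\frac{E(a,b)+d-\theta}{d}\quad\text{for all }a,b.
\end{equation}
Regard $\ell$ as the edge length in the complete bipartite graph whose two sides are the pmfs on $\mathcal U_1$ and the pmfs on $\mathcal U_2$. We claim that \eqref{eq:lip} has a solution if and only if every walk $a_0,b_0,a_1,\ldots,a_r,b_r$ from $a_0=P_1$ to $b_r=P_2$ has length at least $1$.

Necessity follows by summing \eqref{eq:lip} along the walk, as in the chained Bell inequalities \cite{BC}. Conversely, suppose that all such walks have length at least $1$. Then $\ell\ge0$, since a walk could traverse a negative edge arbitrarily often. Let $\phi$ and $\psi$ be the shortest-walk distance from the vertex $P_1$, truncated at $1$. They satisfy \eqref{eq:lip} and have the required values at $P_1$ and $P_2$.

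The shortest walk with $2r+1$ edges has length $(\Lambda_r+(2r+1)(d-\theta))/d$. This is at least $1$ exactly when $\theta\le(\Lambda_r+2rd)/(2r+1)$. Theorem~\ref{thm:mac} now gives \eqref{eq:xor}.

\subsection{Bounded Codebooks}
The pairs $w$ in which $w_1$ takes at most $K$ values form a closed set, because taking $K+1$ distinct values is an open condition. If sensor $1$ has at most $K$ codewords, then each $w_{1,n}$ takes at most $K$ values, and so does the cluster point in \eqref{eq:J}. The exponent is then at most the maximum of $J$ on this closed set. By symmetry between the sensors, it suffices to show that $w_1$ takes infinitely many values for every maximizer $w$ of $J$.

Set $\theta=\theta^\star_{\{0\}}$ in \eqref{eq:lip}. The $r$-th term of \eqref{eq:xor} is at least $2rd/(2r+1)$, which tends to $d>\theta$. So the infimum is attained at some $r$, and $r\ge1$ because $\Lambda_0=E(P_1,P_2)>\theta$. A minimizing walk in \eqref{eq:Lambda} has length exactly $1$.

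Let $(\phi,\psi)$ come from a maximizer. Its increments along this walk sum to $1$, and none exceeds the length of its edge. So each increment equals that length. For $1\le k\le r$ and all $a$, \eqref{eq:lip} gives
\begin{equation}\label{eq:pinch}
\psi(b_k)-\ell(a,b_k)\le\phi(a)\le\psi(b_{k-1})+\ell(a,b_{k-1}),
\end{equation}
with equality on both sides at $a=a_k$. Both bounds are continuous in $a$, so $\phi$ is continuous at $a_k$.

Suppose that $\phi$ takes finitely many values. It is then constant near $a_k$. By \eqref{eq:pinch}, $a_k$ is a local minimizer of both $E(\cdot,b_k)$ and $E(\cdot,b_{k-1})$, and by convexity it is a global one. Since $U_0$ is constant, the chain rule shows that $E(a,b)\ge D(b\|Q_2)$, with equality exactly for
\[
a=\sum_{u_2}b(u_2)\,Q_{U_1|U_2}(\cdot|u_2).
\]
This map from $b$ to $a$ is injective because $Q$ is invertible. Hence $b_{k-1}=b_k$ for all $k$, and so $b_0=P_2$. The first increment is then
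\[
\psi(b_0)-\phi(a_0)=\ell(P_1,P_2)=1+\frac{E(P_1,P_2)-\theta}{d}>1.
\]
This is impossible, as $\phi$ and $\psi$ take values in $[0,1]$.

\end{document}
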